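# Cooperation on heterogeneous graphs when the large population limit comes first

Claude

*Autonomous unpublished manuscript*

## Abstract

In a well-mixed population, the same strategy has the larger fixation probability whether weak selection is applied before the large population limit (the $wN$ limit) or after it (the $Nw$ limit). On heterogeneous graphs, a general answer is known only for the first ordering. We solve the second for the donation game under death-Birth updating, on locally convergent sequences of bounded-degree graphs that satisfy certain growth and isoperimetric conditions. The conditions hold for expanders, for disordered lattices of dimension at least three, and for networks made of a bounded number of such modules. We obtain the exponential rates of both fixation probabilities and of the absorption time, to first order in selection strength. A single critical benefit-to-cost ratio decides the outcome, even when different regions of the graph favor different strategies. This ratio depends only on the local limit of the graphs, and it can differ from the $wN$ ratio by an arbitrarily large factor. On graphs, therefore, the order of limits can change which strategy is favored.

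## 1 Introduction

Evolutionary graph theory asks how the structure of a population affects the spread of social behavior. Its best-known results concern a graph of $N$ vertices and a selection strength $w$ that tends to zero. On large $k$-regular graphs, cooperation with benefit $b$ and cost $c$ is favored if $b/c>k$ (Ohtsuki et al 2006; Chen 2013). On an arbitrary graph, the critical ratio can be computed from the meeting times of random walks (Allen et al 2017).

In these results $w$ must be small in a way that depends on $N$. A given behavior in a very large population is better described by letting $N$ grow first. Following Jeong et al (2014), the two orderings are called the $wN$ and $Nw$ limits. Sample and Allen (2017) defined them formally. For the well-mixed Moran process, they proved that both give the same condition for one strategy to be favored over the other. They asked whether the $Nw$ limit is tractable on general graphs, or at least on some classes of them, given the hardness results of Ibsen-Jensen et al (2015).

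The closest results treat homogeneous structures, such as the cycle (Jeong et al 2014), the lattice (Cox et al 2013) and the torus (Cox and Durrett 2016), or selection of order $1/N$ (Chen 2018). Heterogeneity brings a new difficulty. One region may favor cooperation while another favors defection. The two types then coexist for an exponentially long time, and the winner is decided by a race between two very rare extinctions.

Here we determine the winner for the donation game under death-Birth updating, on the class of bounded-degree graphs given in Definition 3. Each region contributes its own ratio of selection to random drift, and these ratios add. In the $wN$ limit on well-connected modules, selection is instead averaged over the whole graph before it is compared with drift. Table 1 summarizes the results.

The paper first describes the model, the two limits and the class of graphs. A network of two communities then serves as an example. The results follow, first for the $wN$ limit and then for the $Nw$ limit, and we end with conditions for success.

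**Table 1.** Summary of results. Type $A$ is the cooperator; other notation is defined in Section 3.

| | $wN$ limit | $Nw$ limit |
|---|---|---|
| Graphs | well-connected expander modules | all admissible sequences |
| $\rho_A>\rho_B$ if | $\mathbb E[kv(br-c)]>0$ | $\Theta>0$ |
| $N^{-1}\ln\rho_A$ | | $w\min(\Theta,0)+o(w)$ |
| Two communities of degrees 3 and 12 | $b/c>273/31$ | $b/c>24/5$ |

## 2 Model

The population occupies a connected simple graph $G_N$ with $N$ vertices and degrees $k(x)\le k_{\max}$. Let $P(x,y)=1/k(x)$ when $x$ and $y$ are neighbors. Put $\Delta=P-I$ and $P_t=e^{t\Delta}$. A *walk* is a continuous-time random walk with generator $\Delta$. We write
$$\langle f,g\rangle=\sum_xk(x)f(x)g(x),\qquad \|f\|_1=\langle|f|,1\rangle .$$
The *volume* of a set is the sum of its degrees.

In state $\eta$, vertex $x$ holds a cooperator (type $A$) if $\eta(x)=1$ and a defector (type $B$) if $\eta(x)=0$. Its payoff is
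$$\pi(x)=\pi_0-c\,\eta(x)+b\,P\eta(x).\tag{1}$$
We allow any real $\pi_0$, $b$ and $c$, which covers all games with equal gains from switching. Exchanging the names of the types replaces $(b,c)$ by $(-b,-c)$ and changes $\pi_0$.

Each vertex is replaced at rate 1 by the offspring of a neighbor $y$, chosen with probability proportional to $1+w\pi(y)$. Let $\rho_A$ be the probability that a single $A$, placed uniformly at random, takes over the population. Define $\rho_B$ likewise. Let $\tau$ be the mean time to absorption from a single $A$.

## 3 Limit Definitions

The first two definitions are those of Sample and Allen (2017), except that the second uses an upper limit in $N$.

**Definition 1.** A statement holds *in the $wN$ limit* if, for all large $N$, it holds for all $w$ in some interval $(0,w^*(N))$. It holds *in the $Nw$ limit* if, for all small $w>0$, it holds for all $N\ge N^*(w)$.

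**Definition 2.** We write $f(N,w)\sim g(w)+o(w)$ *in the $Nw$ limit* if
$$\lim_{w\to0}\limsup_{N\to\infty}|f(N,w)-g(w)|/w=0.$$

We must also say how the graphs grow. A sequence $G_N$ *converges locally* to a random rooted graph $(G,o)$ if balls of each fixed radius around a uniform vertex converge in law to balls around $o$ (Benjamini and Schramm 2001). Every sequence with bounded degrees has a convergent subsequence.

**Definition 3.** A locally convergent sequence is *admissible* if the following hold for some $\alpha>0$.

- **(G1)** Every ball of radius $\ell\le\operatorname{diam}G_N$ has at least $\alpha\ell^{1+\alpha}$ vertices.
- **(G2)** For each $s$ and all large $N$, at least $\alpha|S|^{2/3}$ edges leave every set $S$ with $|S|\le s$.
- **(G3)** For each $\varepsilon>0$ there is $K\ge1$ with the following property. For all large $R$, and then all large $N$, all but $\varepsilon N$ vertices are covered by sets $Q_i$ (*cells*) at mutual distance at least $R$. Each cell has at least $R^3$ vertices. Each $S\subset Q_i$ with $|S|\le|Q_i|/2$ is joined to $Q_i\setminus S$ by at least $\max\{\alpha|S|^{2/3},\,|S|/(KR)\}$ edges.

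These conditions require no symmetry. A *module* is either an expander, or a grid $\{1,\dots,L\}^d$ with $d\ge3$ to which arbitrary edges of bounded length have been added. A *modular network* consists of a bounded number of modules, each of size of order $N$, connected in any way by $o(N)$ further edges. Degrees are always bounded.

Every locally convergent modular network is admissible. Conditions (G1) and (G2) follow from expansion and from the edge-isoperimetric inequality for grids (Bollobás and Leader 1991). For (G3), mark the $o(N)$ vertices within distance $R$ of a connecting edge. In a grid, take cubes whose side is a large multiple of $R$, separated by gaps of order $R$, and discard those containing a mark. In an expander, delete the marked vertices. Deleting $o(N)$ more leaves an expander (Bagchi et al 2006), which serves as a single cell.

Our results involve two local quantities besides the degree. Let $r(x)=P^2(x,x)$. Let $v(x)$ be the probability that independent walks on $G$, started at $x$ and at a random neighbor of $x$, never meet. Let $\mathcal I$ be the $\sigma$-field of events that do not depend on the position of the root. Informally, $\mathcal I$ records the kind of region in which the root lies. With $k,r,v$ evaluated at the root, define
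$$\theta=\frac{\mathbb E[kv(br-c)\mid\mathcal I]}{\mathbb E[k^2v\mid\mathcal I]},\qquad \Theta_\pm=\mathbb E[k\theta^\pm],\qquad\Theta=\Theta_+-\Theta_- ,\tag{2}$$
where $\theta^\pm=\max(\pm\theta,0)$. We show below that the denominator is bounded away from zero.

## 4 Example: Two Communities

Take a 3-regular and a 12-regular expander, each with $N/2$ vertices and each converging locally to a tree. Random regular graphs will do. Join them by a matching of $\lfloor N^{3/4}\rfloor$ edges. By Cheeger's inequality, the spectral gap is at least of order $N^{-1/2}$.

On the $k$-regular tree, $r=1/k$ and $v=(k-2)/(k-1)$. By Theorem 1 below, the critical ratio in the $wN$ limit is
$$\frac{3\cdot\frac12+12\cdot\frac{10}{11}}{\frac12+\frac{10}{11}}=\frac{273}{31}\approx8.8 .$$

Here $\mathcal I$ records the community of the root, so $k\theta=b/k-c$ and $\Theta=5b/24-c$. By Theorem 2, the critical ratio in the $Nw$ limit is $24/5$, the harmonic mean of the degrees.

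For $b=6$ and $c=1$, we therefore have $\rho_A<1/N<\rho_B$ in the $wN$ limit. In the $Nw$ limit, $\rho_A/\rho_B$ grows like $e^{wN/4}$. With degrees 3 and $k$, the $Nw$ ratio stays below 6, while the $wN$ ratio grows like $2k/3$.

## 5 Results

### 5.1 $wN$ Limit

**Theorem 1.** *Consider a locally convergent modular network whose modules are expanders, and whose spectral gap is at least a constant times $N^{-1/2}$. In the $wN$ limit, $\rho_A>1/N>\rho_B$ if $\mathbb E[kv(br-c)]>0$. Both inequalities are reversed if this expectation is negative.*

This evaluates the formula of Allen et al (2017) on these graphs, and is included for comparison.

*Proof.* Let $\tau_{xy}$ be twice the mean meeting time of walks from $x$ and $y$. Let $t_n$ be its mean over the two ends of a stationary $n$-step walk. Allen et al (2017) prove that
$$\rho_A=\frac1N+\frac{w}{2N}\big(-ct_2+b(t_3-t_1)\big)+O(w^2),\tag{3}$$
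with the opposite first-order term for $\rho_B$. Put $\tau_x=1+\sum_yP(x,y)\tau_{xy}$. The first-step equations for $\tau_{xy}$ show that $t_{n+1}-t_n$ is the stationary mean of $P^n(x,x)\tau_x-1$. So the bracket in (3) is the stationary mean of $\tau_x(br(x)-c)-2(b-c)$.

Expansion within each module gives $\langle f,f\rangle\le C\langle f,-\Delta f\rangle+C\|f\|_1^2/N$. Hence $P_t(x,y)\le C(e^{-t/C}+1/N)$, and two walks meet during $[s,N^{2/3}]$ with probability $O(e^{-s/C})+o(1)$. Given their positions at time $s$, their law at time $N^{2/3}$ is stationary up to a factor $1+o(1)$.

Let $\bar\tau\ge N/C$ be the mean of $\tau_{xy}$ over independent stationary points. It follows that, uniformly in $x$ and $y$,
$$\tau_{xy}/\bar\tau=\Pr(\text{no meeting by time }s)+O(e^{-s/C})+o(1).$$
Letting $N\to\infty$ and then $s\to\infty$, the bracket in (3) divided by $\bar\tau$ tends to $\mathbb E[kv(br-c)]/\mathbb E[k]$. ∎

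### 5.2 $Nw$ Limit

**Theorem 2.** *For the game (1) on any admissible sequence of graphs, in the $Nw$ limit,*
$$\frac{\ln\rho_A}N\sim w\min(\Theta,0)+o(w),\qquad\frac{\ln\rho_B}N\sim w\min(-\Theta,0)+o(w),$$
$$\frac{\ln\tau}{N}\sim w\min(\Theta_+,\Theta_-)+o(w).$$
*The same holds for any prescribed location of the initial mutant.*

The proof shows that eliminating $A$ costs a factor of about $e^{-wN\Theta_+}$, and eliminating $B$ a factor of about $e^{-wN\Theta_-}$. Lemma 3 reduces each cell to one variable. Lemma 4 bounds the cost of elimination from above, and Lemmas 5 and 6 bound it from below.

Several ideas have earlier sources. Averaging selection over the local voter equilibrium is the principle of Cox et al (2013). Lemma 5 uses a many-to-few expansion of moments (see Harris and Roberts 2017). Lemma 6 is motivated by the weighted sums of Holley and Liggett (1978), and by the result of Schapira and Valesin (2017) that extinction times of the contact process nearly multiply over subgraphs.

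**Preliminaries.** Constants $C$, and those implied by $O(\cdot)$, depend only on the payoffs, $k_{\max}$ and $\alpha$. Further dependence is shown by subscripts. We choose parameters in this order: $\varepsilon$ small; $K$ from (G3) applied to $\varepsilon^2$; $M$ large; $w$ small; $N$ large. Set
$$R=\lceil Mw^{-1/2}\rceil,\qquad T=1/(Mw).$$
Take the cells of (G3) with $4R$ in place of $R$. Let $n_i$ be the volume of $Q_i$, and let $X_i=\langle1_{Q_i},\eta\rangle/n_i$. Note that $wn_i\ge w^{-1/2}$ is large. We often drop the index $i$.

Let $\partial_xF$ be the value of $F$ with $\eta(x)=1$ minus its value with $\eta(x)=0$. Let $\psi^0_x$ be the covariance of $\pi(y)$ and $\eta(y)$ over a random neighbor $y$ of $x$. Put $\psi_x=\psi^0_x/(1+wP\pi(x))$. The generator is
$$LF=\sum_x\big(\Delta\eta(x)+w\psi_x\big)\partial_xF.\tag{4}$$
At $w=0$ this is the generator $L_0$ of the voter model, whose ancestral lines are coalescing walks.

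Put $d_x=|\Delta\eta(x)|$ and $\nu_x=k(x)d_x/2$. Since $|\psi^0_x|\le CP\eta(x)(1-P\eta(x))\le Cd_x$, vertex $x$ flips at rate $d_x(1+O(w))$, and
$$|\psi_x|,\ |\psi_x^0|\le C_1\nu_x\tag{5}$$
for a constant $C_1$. Writing $D_{yz}=|\eta(y)-\eta(z)|$, we have
$$2\nu_x=k(x)\sum_yP(x,y)D_{xy},\qquad 2\psi^0_x=\sum_{y,z}P(x,y)\big[bP^2(x,z)-bP(y,z)-cP(x,z)\big]D_{yz}.\tag{6}$$

An isoperimetric inequality with exponent $2/3$ implies the three-dimensional Nash inequality and heat kernel bound (Barlow 2017). Apply this, using (G2), to the walk killed outside a large fixed ball. We obtain
$$P_t(x,y)\le C(1+t)^{-3/2},\tag{7}$$
on $G_N$ for $t\le1/w$, and on $G$ for all $t$.

Discard a cell if the vertices at distance less than $2R$ from it have volume above $(1+\varepsilon/10)n$. Only $\varepsilon^2N$ vertices lie outside the cells, so this discards volume $O(\varepsilon N)$.

Each remaining cell has two *weights*. The *inner* weight is 1 on the cell and 0 at distance at least $R$. The *outer* weight is 1 at distance at most $R$ and 0 at distance at least $2R$. Both are harmonic elsewhere. Weights of different cells have disjoint supports.

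For a weight $\chi$, put $\tilde\chi=T^{-1}\int_0^TP_{t+1}\chi\,dt$. Comparing $\chi$ with a linear function of distance in the Dirichlet principle gives
$$\|\Delta\chi\|_1=2\langle\chi,-\Delta\chi\rangle\le Cn/R^2,\qquad\|\tilde\chi-\chi\|_1\le Cn/M^3.\tag{8}$$

**Lemma 3.** *There are good cells, covering all but $O(\varepsilon N)$ vertices, and numbers $|\theta_i|\le C_1$ with*
$$\sum_{i\text{ good}}n_i\theta_i^\pm=N(\Theta_\pm+O(\varepsilon)).$$
*For each weight $\chi$ of a good cell, there are functions $Y^+,Y^-$ of the state, vanishing at $\eta=0$, such that:*

*(a) $Y^\pm=\langle\chi,\eta\rangle/n+O(1/M)$ and $n\,\partial_xY^\pm=k(x)\chi(x)+O(\tilde\chi(x)/M)$.*

*(b) If $\varepsilon\le X\le1-\varepsilon$, then*
$$nLY^+\ge w(\theta_i-\varepsilon)\langle\chi,\nu\rangle+wnM^{-7/4},\qquad nLY^-\le w(\theta_i+\varepsilon)\langle\chi,\nu\rangle-wnM^{-7/4}.$$

*Proof. Step 1: the limiting coefficients.* Let $h_s(y,z)$ be the probability that walks from $y$ and $z$ have not met by time $s\le\infty$. For $f\in\{\psi^0,\nu\}$, define $f^{[s]}(x)$ by replacing $D$ with $h_s$ in (6). Put $\bar f_s=P_sf^{[s]}$. For finite $s$, the function $f^{[s]}$ is twice the mean of $f$ in the voter model run for time $s$ from fair coin flips. So these functions also satisfy (5).

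Under the degree-biased law of $(G,o)$, the walk is stationary and reversible (Aldous and Lyons 2007). Hence $P_s$ converges strongly in $L^2$ to the projection $\Pi f=\mathbb E[kf\mid\mathcal I]/\mathbb E[k\mid\mathcal I]$. It follows that $\bar f_s\to\Pi f^{[\infty]}$ in $L^2$.

Let $H_m$ be the projection of $x\mapsto\sum_yP^m(x,y)h_\infty(x,y)$. The function $h_\infty$ is harmonic off the diagonal. On the diagonal it vanishes, and its one-step average is $v$. Thus $H_{m+1}-H_m$ is the projection of $P^m(x,x)v(x)$. This gives $H_2=\Pi v$ and $H_3-H_1=\Pi(rv)$. By (6), the two limits are
$$\tfrac12\Pi\big(v(br-c)\big)\quad\text{for }\psi^0,\qquad\tfrac12\Pi(kv)\quad\text{for }\nu .$$
Their ratio is $\theta$.

By (7), two walks from $o$ separate for a last time. Therefore
$$1=2\int_0^\infty\sum_xP_t(o,x)^2v(x)\,dt\le C\int_0^\infty(1+t)^{-3/2}P_tv(o)\,dt .$$
Applying $\Pi$ gives $\Pi(kv)\ge4\beta$ for a constant $\beta>0$.

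*Step 2: local equilibrium.* Put $u_t=P_t\eta$, $\sigma(u)=u(1-u)$ and $\Gamma u(x)=\sum_yP(x,y)(u(y)-u(x))^2$. Define
$$\mu(t)=\frac{\langle\chi,\sigma(u_t)\rangle}n,\qquad\gamma(t)=\frac{\langle\chi,\Gamma u_t\rangle}n,\qquad\bar\mu=\frac1T\int_0^T\mu(t)\,dt.$$
Since $\partial_t\sigma(u_t)=\Delta\sigma(u_t)+\Gamma u_t$, Eq. (8) gives
$$\mu(t)=\int_0^t\gamma+O(M^{-3})\qquad(t\le T).\tag{9}$$
In particular, the average of $\langle\chi,\sqrt{\Gamma u_t}\rangle$ over $t\in[0,T]$ is at most $Cn/\sqrt T$.

We claim that, for fixed $s$, any constant $\hat f$ and every state,
$$\Big|\frac1T\int_0^Te^{tL_0}\langle\chi,f\rangle\,dt-2\hat fn\bar\mu\Big|\le C\big\langle\chi,\,|\bar f_s-\hat f|+\xi\big\rangle+\frac{C_sn}{\sqrt T}.\tag{10}$$
Here $\xi(x)$ is the sum of $(h_s-h_T)(y,z)$ over $y,z$ within distance 2 of $x$.

By duality, $e^{tL_0}D_{yz}$ is the probability that two walks avoid each other until time $t$ and end on different types. For $s\le t\le T$, requiring avoidance only until time $s$ changes this by at most $h_s-h_T$. Condition on the positions at time $s$, and write $u=u_{t-s}$. The result is $2h_s(y,z)\sigma(u(x))$, with error at most
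$$C\sum_{x'}P_{s+1}(x,x')|u(x')-u(x)|\le C\int_0^{s+1}P_{t'}\sqrt{\Gamma u}\,(x)\,dt' .$$
Paired with $\chi$, this error is at most $C_s(\langle\chi,\sqrt{\Gamma u}\rangle+\|\Delta\chi\|_1)$.

Replacing $f^{[s]}$ by $P_sf^{[s]}$ in $\langle\chi\sigma(u),f^{[s]}\rangle$ costs at most $Cs\|\Delta(\chi\sigma(u))\|_1$, which obeys the same bound. Averaging over $t$ proves (10). The initial interval and the time shift cost only $Csn/T$.

*Step 3: the good cells.* After fixing $w$, choose $s'\ge s$ very large. Let $\hat f_i$ be the volume average of $\bar f_{s'}$ on $Q_i$. By the spectral theorem, the total variation of $\bar f_{s'}$ over all edges is at most $CN/\sqrt{s'}$. Use (G3) inside the cells, and paths of length at most $2R$ outside them. This gives
$$\sum_i\langle\chi_i,|\bar f_{s'}-\hat f_i|\rangle\le C_{K,R}\,N/\sqrt{s'} .$$

By local convergence and Step 1, the limits of $\|\bar f_s-\bar f_{s'}\|_1/N$ and $\|\xi\|_1/N$ tend to zero as $s\to\infty$, uniformly in $s',T\ge s$. So we may choose $s$, then $w$, then $s'$, then $N$, to make the right sides of (10) sum to at most $\varepsilon N/M^2$ over all cells.

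Call a cell good if $\hat\nu_i\ge\beta$ and the right side of (10) is at most $n/M^2$, for both weights and both choices of $f$. The other cells have volume $O(\varepsilon N)$. Set $\theta_i=\hat\psi^0_i/\hat\nu_i$. The pair $(\hat\psi^0_i,\hat\nu_i)$ is close in mean to $(\bar\psi^0_s,\bar\nu_s)$, so Step 1 gives the stated sums.

*Step 4: a lower bound on $\bar\mu$.* Suppose $\varepsilon\le X\le1-\varepsilon$ and $t\le T$. By (8), the volume average $\bar u$ of $u_t$ on the cell lies in $[\varepsilon/2,1-\varepsilon/2]$. The function $\Phi(u)=3u^2-2u^3$ satisfies
$$|\Phi(u)-u|\le\sigma(u),\qquad|\Phi(u)-\Phi(u')|\le6|u-u'|\big(\sigma(u)+|u-u'|\big).$$
The variance of $u_t$ on the cell is at least $\sigma(\bar u)-\mu(t)$. Hence the mean distance of $\Phi(u_t)$ from any constant is at least $\varepsilon/4-2\mu(t)$. Applying (G3) to the level sets of $\Phi(u_t)$ gives
$$\frac\varepsilon4\le2\mu+CKR\big(\sqrt{\mu\gamma}+\gamma\big)\le CKM^{3/2}(\mu+T\gamma).$$
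By (9), $\int_0^{T/2}\gamma\le2\bar\mu+O(M^{-3})$. Integrating over $[0,T/2]$ therefore yields
$$\bar\mu\ge\varepsilon M^{-3/2}/(CK).\tag{11}$$

*Step 5: the corrected frequencies.* Let $H^\pm=\langle\chi,\psi^0-(\theta_i\mp\varepsilon/2)\nu\rangle$, and define
$$U^\pm=\int_0^T(1-t/T)\,e^{tL_0}H^\pm\,dt,\qquad nY^\pm=\langle\chi,\eta\rangle+wU^\pm .$$
Duality gives $|\partial_xe^{tL_0}D_{yz}|\le P_t(y,x)+P_t(z,x)$, so $|\partial_xU^\pm|\le CT\tilde\chi(x)$. Also $|U^\pm|\le CTn$. This proves (a).

Next, $L_0U^\pm=T^{-1}\int_0^Te^{tL_0}H^\pm dt-H^\pm$. From (4), (5), (8) and (10),
$$nLY^\pm/w=(\theta_i\mp\varepsilon/2)\langle\chi,\nu\rangle\pm\varepsilon\hat\nu_in\bar\mu+O\big(\langle\chi,\nu\rangle/M+n/M^2\big).$$
Together with (11), this proves (b) for large $M$. ∎

By a *coordinate* we mean one of the functions $Y^\pm$ or $2\langle\chi,\eta\rangle/n-Y^+$. Each satisfies (a), and so is within $\varepsilon/5$ of $X$. We will use test functions
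$$F=w\Big(p_0\langle1,\eta\rangle+\sum_Yn\,\varphi_Y(Y)\Big),$$
with at most two coordinates per cell, $|p_0|,|\varphi_Y'|\le C$ and $|\varphi''_Y|\le C/\varepsilon$.

Put $a_Y=\varphi'_Y(Y(\eta))$, $p=p_0+\sum a_Y\chi$ and $\omega=\chi+\tilde\chi$. By (a), $\partial_xF=w(k(x)p(x)+O(1/M))$. Taylor expansion gives
$$\begin{aligned}e^{-F}Le^F={}&w^2p_0\langle1,\psi\rangle+w\sum a_Y\,nLY+w^2\langle p^2,\nu\rangle\\&+O\Big(\frac{w^2}M\Big\langle|p_0|+\sum|a_Y|\omega,\ \nu\Big\rangle\Big)+O\Big(\frac w\varepsilon{\sum}'\frac{\langle\omega,\nu\rangle}n\Big).\end{aligned}\tag{12}$$
The primed sum omits each $Y$ for which $\varphi_Y$ is linear within $\varepsilon/10$ of $Y(\eta)$.

**Lemma 4.** *From any state containing an $A$, type $A$ is fixed by time $N^2$ with probability at least $\exp(-wN(\Theta_-+C\sqrt\varepsilon))$.*

*Proof.* Put $C_0=3C_1+2$ and $s_i=\theta_i^-+\sqrt{3C_0\varepsilon}$. Choose smooth $\varphi_1,\varphi_2$ that vanish at 0 and have derivatives in $[0,1]$. Let $\varphi_1'$ be 1 on $[3\varepsilon,1-3\varepsilon]$ and vanish outside $[2\varepsilon,1-2\varepsilon]$. Let $\varphi_2'$ be 1 on $[5\varepsilon,1-5\varepsilon]$ and vanish outside $[4\varepsilon,1-4\varepsilon]$.

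For each good cell, use $Y^-$ for the inner weight $\chi$, and $Y^*=2\langle\chi^*,\eta\rangle/n-Y^+$ for the outer weight $\chi^*$. When $\varepsilon\le X\le1-\varepsilon$, Lemma 3 and (8) give
$$nLY^*\le w\langle\chi^*,2\psi-(\theta_i-\varepsilon)\nu\rangle .$$
Define
$$F=w\Big(2C_0\langle1,\eta\rangle-\sum_in_i\big[C_0\varphi_1(Y_i^*)+(C_0-s_i)\varphi_2(Y_i^-)\big]\Big).$$

At a vertex near cell $i$, write $p_1=C_0\varphi_1'(Y^*)\chi^*$ and $p_2=(C_0-s_i)\varphi_2'(Y^-)\chi$. Elsewhere both are zero. Then $p=2C_0-p_1-p_2$. The first line of (12) is at least $w^2\langle q,\nu\rangle$, where
$$q=-2C_1(C_0-p_1)+p_1(\theta_i-\varepsilon)-p_2(\theta_i+\varepsilon)+p^2 .$$
There are two cases.

1. If $p_2=0$, then $p\ge C_0$ and $q\ge C_0(C_0-3C_1-1)\ge1$.
2. If $p_2>0$, then $p_1=C_0$ and $p\ge s_i$. So $q\ge p(p+\theta_i)-2C_0\varepsilon\ge C_0\varepsilon$.

The errors in (12) total $O(w^2\langle1,\nu\rangle/M)$, and $\langle1,\nu\rangle\ge1$ before absorption. Hence $\exp(F-\varepsilon w^2t)$ is a submartingale until absorption.

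Since $p\ge\sqrt\varepsilon$, we have $\partial_xF\ge\varepsilon w$ everywhere. Also $F(0)=0$. Optional stopping gives
$$e^{\varepsilon w}\le1+e^{F(1)}\big(\Pr(A\text{ fixed by }t)+e^{-\varepsilon w^2t}\big).$$
Finally, $F(1)\le w\sum n_is_i+C\varepsilon wN\le wN(\Theta_-+C\sqrt\varepsilon)$. Take $t=N^2$. ∎

We next show that an empty cell is cheap to recolonize. Let $\kappa=C_2w$, where the constant $C_2\ge1$ is chosen in Lemma 6. Let $\zeta_t$ be the voter model run at speed $1-\kappa$, in which each $A$ also turns into $B$ at rate $2\kappa$. Denote its generator by $L_-$. Let $\tau_i$ be the first time that $X_i(\zeta_t)\ge4\varepsilon$, and put $g_i(\eta)=\mathbb E_\eta e^{-w\tau_i}$.

The function $g_i$ is increasing and vanishes at $\eta=0$. It satisfies $L_-g_i=wg_i$ when $X_i<4\varepsilon$. We identify a state with its set of $A$ vertices.

**Lemma 5.** *We have $\sum_i\partial_xg_i\le C/w$, with $C$ independent of $C_2$. For $\eta\neq0$,*
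$$g_i(\eta)\ge\exp\big(-C\sqrt\varepsilon\,wn_i-C\operatorname{dist}(\eta,Q_i)\big).$$

*Proof.* The process $\zeta$ is additive. So $\sum_i\partial_xg_i$ is at most the mean number of vertices ever occupied by descendants of a single $A$ at $x$. Their mean volume at time $t$ is $k(x)e^{-2\kappa t}$, and this bounds their mean birth rate. The first claim follows.

For the second, put $t_*=1/w$ and choose the integer $q$ with $2^q\le\sqrt{t_*}<2^{q+1}$. Let $a\le1$ be a large constant multiple of $\varepsilon$. Set
$$m=\lceil aw^{3/2}n\rceil,\qquad j=2^qm,$$
so that $j$ is of order $awn$. We first occupy $m$ chosen vertices of the cell $Q$ and then let them grow.

*Step 1: placing the seeds.* By (G3), a ball of radius $\ell$ in the graph induced on $Q$ has at least $\min(\ell^3,n)/C$ vertices. In particular, $\operatorname{diam}Q\le Cn^{1/3}$. Given $S\subset Q$ with $|S|=m$, let $S_l$ be a maximal $2^l$-separated subset of $S$. Then $S_0=S$, and $|S_l|\le\min(m,Cn8^{-l})$ up to the first $l$ with $2^l>\operatorname{diam}Q$.

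We have $\mathbb E\zeta_t=e^{-2\kappa t}P_{(1-\kappa)t}\zeta_0$. So a vertex within distance $t\ge1$ of $\zeta_0$ is occupied at time $t$ with probability at least $e^{-Ct}$. An attractive spin system started from a deterministic state has positive correlations (Liggett 1985, Theorem II.2.14). Hence we can pass from $S_{l+1}$ to $S_l$ in time $2^{l+1}$ with probability at least $\exp(-C2^l|S_l|)$.

Starting from $\eta$ and descending through the scales, we occupy $S$ with probability at least
$$\exp\big(-C\operatorname{dist}(\eta,Q)-Cm^{2/3}n^{1/3}\big).$$
This takes time $O(\operatorname{dist}(\eta,Q)+n^{1/3})$. Moreover $m^{2/3}n^{1/3}\le Ca^{2/3}wn$.

*Step 2: a moment bound.* Rescale time so that the voter part has speed 1, and start from $S$. Consider $\mathbb E\prod_l\zeta_t(x_l)$ as a function of a tuple of at most $j$ vertices. Its time derivative is at least what is obtained by moving the $x_l$ as independent walks and killing the tuple at rate $Cwj$. For repeated vertices, this follows from
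$$\zeta(x)(\zeta(y)-1)\le\min\{0,\ \zeta(y)-\zeta(x)\}.$$
Merging two equal entries does not change the function. So it is at least $e^{-Cwjt}$ times the probability that all particles end in $S$, when they walk independently and each pair at a common vertex merges at rate 1.

Set $t_l=2^{l-q}t_*$. Keep only the histories that, read forward in time, form a complete binary tree of depth $q$ from each point of $S$, with all $l$th-generation splits in $[t_{l-1},t_l]$. The leaves can be labeled in $j!/2^{j-m}$ ways. Reversing the walks leaves only factors $k\ge1$ at the roots and branch points. For $f>0$ we obtain
$$\mathbb E\langle f,\zeta_{t_*}\rangle^j\ge e^{-Cj}\frac{j!}{2^{j-m}}\prod_{l=1}^q(t_l-t_{l-1})^{2^{l-1}m}\ \mathbb E\Big[e^{-\Lambda}\prod_{\text{leaves}}f\Big].\tag{13}$$
The last expectation is over independent branching walks from $S$, whose split times are uniform in their intervals. The variable $\Lambda$ is the total time spent together, summed over pairs of particles. Since $m\ln t_*\le Cj$, the factor before the expectation is at least $(jt_*/C)^j$.

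Now average over a uniformly random $m$-set $S\subset Q$. Two particles of different trees coincide at a given time with probability at most $C/n$. Such pairs contribute at most $Cj^2t_*/n\le Cj$ to $\mathbb E\Lambda$.

Within one tree, during $[t_{l-1},t_l]$, at most $2^{2l-l'}$ pairs have separated in generation $l'$. By (7), each contributes at most $C$ if $l'\ge l-1$, and at most $Ct_l^{-1/2}$ otherwise. The total per tree is at most
$$C\sum_l(2^l+4^lt_l^{-1/2})\le C2^q .$$
Thus $\mathbb E\Lambda\le Cj$.

Let $f$ be 1 within distance $R$ of $Q$ and $1/M$ elsewhere. By (8), a leaf ends outside this neighborhood with probability at most $Ct_*/R^2\le C/M^2$. Jensen's inequality in (13) now gives a set $S$ for which $\langle f,\zeta_{t_*}\rangle$ has $L^j$ norm at least $jt_*/C$.

*Step 3: from moments to probability.* The volume $\langle1,\zeta_t\rangle$ has nonpositive drift and bounded jumps, which occur at rate at most $C\langle1,\zeta_t\rangle$. Therefore $\exp\big(\langle1,\zeta_t\rangle/(C(t_*+t))\big)$ is a supermartingale for large $C$. It follows that $\langle1,\zeta_{t_*}\rangle$ has $L^j$ norm at most $Cjt_*$.

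By Minkowski's inequality, for large $M$ the $L^j$ norm of $X(\zeta_{t_*})$ is at least $a/C-\varepsilon/10$. This constant $C$ does not depend on $a$. Choose $a/\varepsilon$ so that the norm is at least $8\varepsilon$. Since $X\le1$,
$$\Pr\big(X(\zeta_{t_*})\ge4\varepsilon\big)\ge(8\varepsilon)^j-(4\varepsilon)^j\ge e^{-C\sqrt\varepsilon\,wn}.$$
Combining this with Step 1 proves the lemma. The discount for the elapsed time is absorbed in the constants. ∎

**Lemma 6.** *Let $\mathcal E=C\sqrt\varepsilon\,wN$ with $C$ large, and let $t\ge1$.*

*(a) From a state with a single $B$, type $A$ is extinct by time $t$ with probability at most $te^{-wN\Theta_++\mathcal E}$.*

*(b) From any state containing an $A$, type $A$ is present at time $t$ with probability at least $e^{-\mathcal E}-te^{-wN\Theta_++\mathcal E}$.*

*Proof.* We use only the good cells with $\theta_i\ge3\varepsilon$. If there are none, then $\Theta_+=O(\varepsilon)$ and the claims are trivial.

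*Step 1: one function for each cell.* Let $Y_i$ be $Y^+$ for the inner weight, and put $s_i=\theta_i-2\varepsilon$. Let $\varphi$ be smooth and concave, with $\varphi(y)=y$ for $y\le1-3\varepsilon$ and $\varphi$ constant for $y\ge1-2\varepsilon$. Define
$$Z_i=\min\big\{1-w^2g_i,\ e^{-ws_in_i(\varphi(Y_i)-2\varepsilon)}\big\},\qquad z_i=e^{-(1-6\varepsilon)ws_in_i}.$$
Then $Z_i(0)=1$, and $Z_i\le z_i$ when $Y_i\ge1-4\varepsilon$. Let $\mathbf 1_i$ indicate that $Q_i$ contains an $A$. We claim that, for every set $S$ of cells,
$$L\prod_{i\in S}Z_i\le\sum_{i\in S}\big(z_i\mathbf 1_i-w^3g_iZ_i\big)\prod_{l\in S\setminus\{i\}}Z_l .\tag{14}$$

Fix a state, and replace each $Z_i$ by the branch that attains the minimum there. This can only increase the left side. The product becomes $e^F\Psi$, where $\Psi$ collects the factors $1-w^2g_i$. We have
$$\frac{L(e^F\Psi)}{e^F\Psi}=e^{-F}Le^F+\frac{L^F\Psi}\Psi,$$
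where $L^F$ multiplies each flip rate by the exponential of the corresponding change in $F$.

A cell appearing in $F$ has $Y_i\ge2\varepsilon$, so Lemma 3(b) applies whenever $\varphi'(Y_i)\ne0$. By (12) and (8), its contribution is at most
$$w^2s_i\varphi'(Y_i)\Big[\big(s_i-\theta_i+\varepsilon+C/M\big)\langle\chi,\nu\rangle-\tfrac12n_iM^{-7/4}\Big]+\frac{Cw}\varepsilon\,1_{\{Y_i\ge1-4\varepsilon\}} .$$
This is at most $-w^3$ if $Y_i<1-4\varepsilon$, and at most $1/2$ otherwise. In both cases it is at most $z_i\mathbf 1_i/Z_i-w^3g_i$.

A cell appearing in $\Psi$ has $X_i<4\varepsilon$, since otherwise its exponential branch would be below $e^{-\varepsilon^2wn_i}<1/2$. A flip changes all factors of $\Psi$ in the same direction. By Lemma 5, the relative changes total $O(w)$. Hence
$$\frac{L^F\Psi}\Psi=-\sum_i\frac{w^2}{1-w^2g_i}\,L'g_i,$$
where $L'$ has flip rates $d_x(1+O(w))$.

Choose $C_2$ larger than this implied constant. Then $L'$ flips upward at least as fast as $L_-$, and downward no faster. So $L'g_i\ge L_-g_i=wg_i$, which proves (14).

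*Step 2: a tree of cells.* Put $\lambda_i=C\sqrt\varepsilon\,wn_i$, with $C$ large enough that
$$w^3g_i\ge e^{-\lambda_i-C\operatorname{dist}(\eta,Q_i)}.$$
Since $n_i\ge R^3$, we also have $\lambda_i\ge R+\operatorname{diam}Q_i$. Give cell $i$ the *level* $\lceil\log_2\lambda_i\rceil$, and locate it at one of its vertices.

Let $j_1$ be the least integer above all these levels with $2^{j_1}\ge\operatorname{diam}G_N$. For each level $j\le j_1$ above the lowest, choose a maximal set $\mathcal N_j$ of vertices at mutual distance more than $2^j$. Attach each cell or net point of level $j-1$ to a point of $\mathcal N_j$ within distance $2^j$. Remove net points with no cell below them.

The result is a rooted tree whose leaves are the cells. A node of level $j$ has at most $e^{C2^j}$ children. All cells below it lie within distance $3\cdot2^j$ of it.

Give each node $J$ of level $j$, including each leaf, the *penalty* $\pi_J=C_32^j$, with $C_3$ a large constant. The penalties of the leaves total $O(\sqrt\varepsilon\,wN)$.

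For $2^{j-1}\le\operatorname{diam}G_N$, condition (G1) gives $|\mathcal N_j|\le CN2^{-(1+\alpha)j}$. For each fixed $j$ and large $N$, condition (G2) gives $|\mathcal N_j|\le CN8^{-j}$. These levels contribute $O(N/R^2)+o(N)$. The remaining levels have one node each and contribute $O(\operatorname{diam}G_N+\max\lambda_i)$. Since $\operatorname{diam}G_N=o(N)$ by (G1),
$$\sum_J\pi_J\le C\sqrt\varepsilon\,wN.$$

*Step 3: one function for the graph.* Define, for leaves and other nodes respectively,
$$V_i=1+e^{-\pi_i}Z_i/z_i,\qquad V_J=1+e^{-\pi_J}(W_J-1),$$
where $W_J$ is the product of $V$ over the children of $J$. Each $V_J$ is a polynomial in the $Z_i$, of degree at most one in each, with nonnegative coefficients and constant term 1. So (14) gives $LV_J\le\mathcal DV_J$, where
$$\mathcal D=\sum_i(z_i\mathbf 1_i-w^3g_iZ_i)\,\frac\partial{\partial Z_i}.$$

Let $\mathbf 1_J$ indicate that some cell below $J$ contains an $A$. For $J$ of level $j$, let $\gamma_J$ be $2^{-j}$ times the minimum of $w^3g_i$ over these cells. We prove by induction that
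$$\mathcal DV_J\le e^{-\pi_J}\mathbf 1_J-\gamma_J(V_J-1).\tag{15}$$

This is immediate for leaves. For another node, let $E_J$ be the sum of $e^{-\pi_{J'}}$ over its children $J'$. We have $\gamma_{J'}\ge2\gamma_J$ and $\sum_{J'}(1-1/V_{J'})\ge1-1/W_J$. Therefore
$$\mathcal DW_J\le E_J\mathbf 1_JW_J-2\gamma_J(W_J-1).$$
If $\mathbf 1_J=1$, every cell below $J$ is within distance $6\cdot2^j$ of an $A$, so $\gamma_J\ge e^{-C2^j}$. For large $C_3$ we thus have $E_J\le1/2$ and $E_J\mathbf 1_J\le\gamma_J$. Hence $\mathcal DW_J\le\mathbf 1_J-\gamma_J(W_J-1)$, which gives (15).

*Step 4: conclusion.* Let $V$ be the function at the root. Then $LV\le1$. Since $V_J\ge e^{-\pi_J}W_J$,
$$\ln V(0)\ge\sum_i\ln(1/z_i)-\sum_J\pi_J\ge wN(\Theta_+-C\sqrt\varepsilon).$$
We may assume $V(0)\ge2$, as otherwise the claims are trivial. From the initial state $\eta$,
$$\Pr(A\text{ extinct by }t)\le\frac{V(\eta)-1+t}{V(0)-1}.$$

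In case (a), every $Z_i\le z_i$. Induction with $E_J\le1/2$ gives $V_J\le1+e^{-\pi_J}$, so $V(\eta)\le2$.

In case (b), Lemma 5 gives $Z_i\le1-e^{-\mathcal E}$ for all $i$. Hence $V(\eta)-1\le(1-e^{-\mathcal E})(V(0)-1)$. Both claims follow. ∎

*Proof of Theorem 2.* Write $W_\pm=wN\Theta_\pm$, and enlarge $\mathcal E$ to cover the error in Lemma 4. Lemmas 4 and 6 also hold with the types exchanged, which exchanges $W_+$ and $W_-$. Start from a single $A$ at any vertex.

For the upper bound, fixation of $A$ requires either that $B$ is extinct by time $t$, or that the process is not absorbed by then. Thus
$$\rho_A\le te^{-W_-+\mathcal E}+\big(1-e^{-W_+-\mathcal E}\big)^{\lfloor t/N^2\rfloor}.$$
Taking $t=N^2\lceil N^2e^{W_++\mathcal E}\rceil$ gives $\ln\rho_A\le W_+-W_-+3\mathcal E$. Also $\ln\rho_A\le0$.

For the lower bound, consider the first $m=\max(1,\lfloor e^{W_+-3\mathcal E}\rfloor)$ time intervals of length $N^2$. By Lemma 6(b), both types are present at the start of each interval with probability at least $e^{-\mathcal E}/2-\rho_A$. Lemma 4 then gives
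$$\rho_A\ge m\,e^{-W_--\mathcal E}\big(e^{-\mathcal E}/2-\rho_A\big).$$
Hence $\ln\rho_A\ge\min(W_+-W_-,0)-6\mathcal E$.

Lemma 4 also gives $\tau\le N^2e^{\min(W_+,W_-)+\mathcal E}$. By Lemma 6, both types are present at time $t\ge1$ with probability at least
$$e^{-\mathcal E}-2te^{-\min(W_+,W_-)+\mathcal E}.$$
Together with $\tau\ge1/N$, this yields $\ln\tau=\min(W_+,W_-)+O(\mathcal E)$.

Since $\mathcal E=C\sqrt\varepsilon\,wN$ and $\varepsilon$ is arbitrary, the statements for $\rho_A$ and $\tau$ follow. The statement for $\rho_B$ follows by symmetry. ∎

#### 5.2.1 Conditions for Success

**Corollary 7.** *On an admissible sequence, $N^{-1}\ln(\rho_A/\rho_B)\sim w\Theta+o(w)$ in the $Nw$ limit. For $b,c>0$, the critical ratio is*
$$\Big(\frac bc\Big)^*=\mathbb E\left[k\,\frac{\mathbb E[kv\mid\mathcal I]}{\mathbb E[k^2v\mid\mathcal I]}\right]\Bigg/\ \mathbb E\left[k\,\frac{\mathbb E[kvr\mid\mathcal I]}{\mathbb E[k^2v\mid\mathcal I]}\right].\tag{16}$$
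*Above this ratio, $\rho_B<\rho_A$ and $\rho_B<1/N$ in the $Nw$ limit. Below it, $\rho_A<\rho_B$ and $\rho_A<1/N$.*

*Proof.* Subtract the first two expressions in Theorem 2, and note that $\Theta$ is linear in $(b,c)$. The smaller fixation probability decays exponentially in $N$. ∎

**Corollary 8.** *(i) On a locally convergent sequence of bounded-degree expanders, both limits have the critical ratio $\mathbb E[kv]/\mathbb E[kvr]$.*

*(ii) Suppose that the modules of a modular network converge locally and have limiting size fractions $q_l$. Then $\Theta=\sum_lq_l\Theta^{(l)}$, where $\Theta^{(l)}$ is computed for module $l$ alone. The connecting edges play no role.*

*Proof.* In (i), the spectral gap passes to the local limit. So $\mathcal I$ is trivial, and (16) agrees with Theorem 1. In (ii), the local limit is the mixture of the limits of the modules. The projection $\Pi=\lim P_s$ acts separately on each part of the mixture. ∎

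## 6 Discussion

For games with equal gains from switching, the $Nw$ limit is tractable on a broad class of heterogeneous graphs. On this class, Eq. (16) answers the question of Sample and Allen (2017). It depends only on the local limit, although it describes events whose probabilities are exponentially small in $N$. Their finding that the order of limits does not affect the comparison of $\rho_A$ and $\rho_B$ extends, away from the critical ratio, to expanders. It fails for two expanders joined together.

The difference comes from time scales. In the $wN$ limit, ancestral lines cross the whole graph before selection acts. In the $Nw$ limit, selection acts first, and each region is taken over by the type it favors. A type can then be lost only if it loses all of its regions, because any region it keeps recolonizes the others. The costs of these losses add, and the type with the larger total wins.

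Community structure can help cooperation under weak selection (Fotouhi et al 2018). Corollary 8 limits this effect for large modules of bounded degree. If each module favors defection in the $Nw$ limit, then so does any modular network built from them. A harmonic mean of degrees also appears in the weak-selection theory of isothermal graphs (Allen et al 2019). There it arises from edge weights that give all vertices the same weighted degree. In Section 4 it arises on an unweighted graph, from the order of limits.

Several questions remain open. Theorem 2 does not resolve subexponential factors. It therefore leaves the case $\Theta=0$ undecided, and it does not show that $\rho_A>1/N$ when $\Theta>0$. It gives no explicit bound on how small $w$ must be. Our hypotheses exclude one- and two-dimensional populations and unbounded degrees, and we do not know whether (G3) can be dropped. Finally, in games without equal gains from switching, local selection depends on local frequency, and a cell is no longer described by a single variable.
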